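\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,graphicx}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\O}{\mathcal O}
\newcommand{\Otil}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\mN}{\mathcal N}
\newcommand{\mL}{\mathcal L}
\newcommand{\bQ}{\bm Q}
\newcommand{\bl}{\bm\lambda}
\newcommand{\rl}{\mathring{\bm\lambda}}
\newcommand{\ra}{\mathring{\bm a}}
\newcommand{\bp}{\bm\pi}
\newcommand{\eps}{\epsilon_W}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Qbar}{\overline Q}
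\newcommand{\DReg}{\text{D-Regret}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alg}{\texttt{BUMP}}
\allowdisplaybreaks

\title{Adversarial Network Optimization under Bandit Feedback:\\ Near-Optimal Utility with Optimal Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Adversarial Network Optimization (ANO) under bandit feedback, a scheduler admits and routes jobs in a multi-hop network whose capacities and utilities are unknown and change arbitrarily. Dai and Huang (2024) compete with reference policies whose arrival rates and link allocations both have path length $\O(T^{1/2-\delta})$, and their utility gap decays no faster than $T^{-2\delta/7}$.

We give a polynomial-time algorithm, \Alg{}, that allows the reference link allocations to vary arbitrarily and the reference arrival rates to have any path length $P=o(T)$. Its utility gap is $\Otil(\Delta)$ with $\Delta=\max\{T^{-1/2},(P/T)^{1/3}\}$, which is optimal up to logarithmic factors. Its average backlog is $\O(\log(1/\Delta))$ under the stability assumption of Dai and Huang, and $\O(1)$ if the stability windows have bounded length. We prove that the logarithm is necessary in the first case. In particular, the constant backlog stated in their main theorem is unattainable under its hypotheses.

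The main idea is to replace the fixed parameter of the drift-plus-penalty method by a price that is updated multiplicatively toward a backlog target. This reduces ANO to bandit convex optimization with bounded losses, and lowers the backlog needed for a utility gap of $1/V$ from $\O(V)$ to $\O(\log V)$.
\end{abstract}

\section{Introduction}

Network utility maximization asks how much traffic to admit into a queueing network, and how to route it, so that utility is high and queues stay short. For stationary networks, the drift-plus-penalty method comes within $\O(1/V)$ of the optimal utility with average backlog $\O(V)$, where $V$ is a tunable parameter \citep{neely2010book}.

Mobility, jamming and failures make networks non-stationary, and a scheduler often learns the conditions only after acting. \citet{dai2024} modeled this as Adversarial Network Optimization (ANO) under bandit feedback. Their benchmark is a reference policy that, on each window of some partition $W_1,\dots,W_J$ of the $T$ rounds, serves every queue faster than it fills it. The windows must satisfy $\sum_j(|W_j|-1)^2\le C_WT$. The link allocations and arrival rates of the reference must have path lengths $\O(T^{1/2-\delta_a})$ and $\O(T^{1/2-\delta_\lambda})$. Their main result (Theorem~4.5 there) states a utility gap of $\O(1/V)$, for $V=o(\min\{T^{2\delta_a/3},T^{2\delta_\lambda/7}\})$, together with a constant average backlog.

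This leaves three questions. How fast may the reference vary? How small can the utility gap be? How much backlog does a small gap require? The last question is open because the proof of the constant backlog uses an inequality in the wrong direction, and supports only a backlog of $\O(V)$ (Remark~\ref{rem:source}).

We answer all three for fixed network parameters and stability slack. Let $P$ bound the path length of the reference arrival rates, and put
\begin{equation}\label{eq:Delta}
\Delta=\max\bigl\{T^{-1/2},\,(P/T)^{1/3}\bigr\}.
\end{equation}
Table~\ref{tab} compares the results.

\begin{table}[t]
\caption{Guarantees for Multi-Hop ANO under Bandit Feedback}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & & \multicolumn{2}{c|}{\textbf{Path Length of Reference}} & & \\
 & \textbf{Windows} & \textbf{Allocations} & \textbf{Arrivals} & \textbf{Utility Gap} & \textbf{Backlog}\\\hline
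\citet{dai2024} & second moment & $T^{1/2-\delta_a}$ & $T^{1/2-\delta_\lambda}$ & $\O(1/V)$, $V\ll T^{\min\{2\delta_a/3,\,2\delta_\lambda/7\}}$ & $\O(V)^{\dagger}$\\\hline
\textbf{Ours} & second moment & arbitrary & $P=o(T)$ & $\Otil(\Delta)$ & $\O(\log(1/\Delta))$\\\hline
\textbf{Ours} & bounded & arbitrary & $P=o(T)$ & $\Otil(\Delta)$ & $\O(1)$\\\hline
\textbf{Lower bounds} & second moment & $0$ & $P\ge2$ & $\Omega(\Delta)$ & $\Omega(\log(1/\Delta))^{\ddagger}$\\\hline
\end{tabular}}

\smallskip
{\footnotesize $^\dagger$Stated there as $\O(1)$; see Remark~\ref{rem:source}. \quad $^\ddagger$For every scheduler whose gap is at most $\Delta^{c}$, for a fixed $c>0$.}
\end{table}

Our contributions are the following.
\begin{itemize}
\item \textbf{More reference policies and a smaller gap.} Our algorithm \Alg{} has utility gap $\Otil(\Delta)$, whatever the variation of the reference link allocations (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The gap vanishes whenever $P=o(T)$. For $P=T^{1/2-\delta}$ with $0<\delta\le1/2$, the rate improves from $T^{-2\delta/7}$ to $T^{-1/6-\delta/3}$. No scheduler has a gap of smaller order than $\Delta$ (Theorem~\ref{thm:lb-gap}).
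\item \textbf{Exponentially smaller backlog.} The backlog of \Alg{} is governed by the mean window length over the worst $1/\log V$ fraction of rounds. It is $\O(1+C_W\log V)$ under the assumption of \citet{dai2024}, $\O((\log V)^{1/(p-1)})$ under a $p$-th moment bound on the windows, and $\O(1)$ for bounded windows.
\item \textbf{Matching lower bounds on backlog.} Each of these three orders is optimal, already on two servers and with full information (Theorem~\ref{thm:lb-queue} and Corollary~\ref{cor:lb}).
\end{itemize}

\subsection{Related Works}

\textbf{Adversarial Network Control.}
Backpressure routing is due to \citet{tassiulas1992}, and \citet{andrews2007} studied its stability in adversarial networks. \citet{neely2010universal} and \citet{liang2018} maximize utility when the current conditions are seen before each decision; the latter also prove lower bounds in terms of the window length. Under bandit feedback, \citet{huang2024} treat single-hop stability and \citet{dai2024} treat the problem of this paper. We know of no later improvement in their model. For restless Markovian channels, a different model, \citet{wijewardena2026} obtain a gap of $\O(T^{-1/2}\log T)$ with queues of size $\O(\sqrt T)$.

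\textbf{Utility--Backlog Tradeoffs.}
Logarithmic and polylogarithmic backlogs are known for stationary networks with known utilities \citep{neely2006,huang2011}. \citet{yu2017} obtain bounded queues and a vanishing gap in static networks. These results concern one fixed optimization problem and do not cover adversarial utilities.

\textbf{Online Learning with Budgets.}
Exponential prices go back at least to \citet{awerbuch1993}. \citet{sinha2024} use exponential potentials for adversarial constraints, and \citet{sarkar2025} obtain low regret while exceeding a budget by a logarithmic factor. We borrow this idea and treat cumulative backlog as the resource. The additional difficulty is that backlog is not a function of the current action, and that the reference must be evaluated against the scheduler's own queues. The phases of increasing value in our backlog lower bound follow constructions for one-way trading \citep{elyaniv2001} and bandits with knapsacks \citep{immorlica2019}.

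\textbf{Bandit Convex Optimization (BCO).}
We use the learner of \citet{bakhtiari2026} as a black box. Periodic restarts and blockwise testing lower bounds are standard in non-stationary optimization \citep{besbes2015}, and \citet{liu2025} obtain the $P^{1/3}T^{2/3}$ regret rate for BCO without queues. We claim no novelty for these ingredients.

\section{Notations and Preliminaries}

Matrices are treated as vectors in norms and inner products. We write $[T]=\{1,\dots,T\}$ and $[x]_+=\max\{x,0\}$, and $\triangle(\mN)$ is the probability simplex on $\mN$. Logarithms are natural. In asymptotic statements the network parameters, the slack and the window class are fixed, and $\Otil$ hides powers of $\log(1/\Delta)$. Theorem numbers of \citet{dai2024} refer to the arXiv version.

\subsection{Problem Formulation}

We use the model of \citet{dai2024}. There is a set $\mN$ of $N\ge2$ servers and a set $\mL\subseteq\mN\times\mN$ of non-interfering links. Jobs of commodity $k\in\mN$ leave the network at server $k$. Let $\Lambda\subseteq[0,R]^{N\times N}$ be compact and convex, of affine dimension $d\ge1$. Before the first round, an adversary fixes capacities $C_{n,m}(t)\in[0,M]$ and concave utilities $g_t\colon\Lambda\to[-G,G]$ that are $L$-Lipschitz in the Euclidean norm.

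In round $t$ the scheduler, without seeing $C_{n,m}(t)$ or $g_t$, picks arrival rates $\bl(t)\in\Lambda$ and an allocation $\bm a_{n,m}(t)\in\triangle(\mN)$ for each link. The link then carries $\mu_{n,m}^{(k)}(t)\in[0,M]$ units of commodity $k$, where
\[
\E_t\bigl[\mu_{n,m}^{(k)}(t)\bigr]=C_{n,m}(t)\,a_{n,m}^{(k)}(t).
\]
Here $\E_t$ conditions on the past and on the decisions of round $t$. The queues start at $\bQ(1)=\bm0$. We have $Q_n^{(n)}\equiv0$, and for $n\ne k$,
\begin{equation}\label{eq:dyn}
Q_n^{(k)}(t+1)=\Bigl[Q_n^{(k)}(t)-\sum_{(n,m)\in\mL}\mu_{n,m}^{(k)}(t)\Bigr]_++\sum_{(o,n)\in\mL}\mu_{o,n}^{(k)}(t)+\lambda_n^{(k)}(t).
\end{equation}
After the round the scheduler sees the capacities, the transmissions and the single value $g_t(\bl(t))$. Our algorithm uses only this value and the queue lengths.

Given reference arrival rates $\rl(t)$, the average backlog and the utility gap are
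\[
\Qbar=\frac1T\,\E\sum_{t=1}^T\norm{\bQ(t)}_1,\qquad
\Gap=\frac1T\,\E\sum_{t=1}^T\bigl(g_t(\rl(t))-g_t(\bl(t))\bigr).
\]
Throughout, $\beta=N(NM+R)$. Each queue changes by at most $NM+R$ per round, so
\begin{equation}\label{eq:incr}
\norm{\bQ(t+1)-\bQ(t)}_2\le\beta .
\end{equation}

\subsection{Technical Overview}

Section~\ref{sec:stab} shows that the link allocations require no learning, and bounds the backlog accumulated outside a ball. Section~\ref{sec:util} chooses the arrival rates. It weights the Lyapunov function by a price $y_t$, which plays the role of $1/V$ and follows the backlog. The central step is Lemma~\ref{lem:self}: on every sample path, the price-weighted cost of the reference's long windows is at most a small fraction of the scheduler's own price-weighted backlog, plus a term proportional to the initial price. Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in the appendices.

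\section{Network Stability without Path Length Conditions}\label{sec:stab}

\subsection{Motivation of the Link Allocation Rule}

Link $(n,m)$ contributes $C_{n,m}(t)\ip{\bm a_{n,m}(t)}{\bQ_m(t)-\bQ_n(t)}$ to the quadratic Lyapunov drift. \citet{dai2024} minimize this term by online linear optimization, which is where their condition on the reference allocations arises. However, the unknown capacity is a nonnegative scalar common to all commodities. The backpressure rule
\begin{equation}\label{eq:bp}
\bm a_{n,m}(t)\in\arg\min_{\bm a\in\triangle(\mN)}\ip{\bm a}{\bQ_m(t)-\bQ_n(t)}
\end{equation}
therefore minimizes the term exactly, whatever the capacity turns out to be. All our upper bounds use this rule.

\subsection{Reference Policy Assumption}

\begin{assumption}[Piecewise Stability]\label{ass}
There are deterministic sequences $\rl(t)\in\Lambda$ and $\ra_{n,m}(t)\in\triangle(\mN)$, a slack $\eps>0$, and a partition of $[T]$ into intervals $W_1,\dots,W_J$ with the following property. Let $e_n^{(n)}(t)=0$ and, for $n\ne k$,
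\[
e_n^{(k)}(t)=\eps+\mathring\lambda_n^{(k)}(t)+\sum_{(o,n)\in\mL}C_{o,n}(t)\mathring a_{o,n}^{(k)}(t)-\sum_{(n,m)\in\mL}C_{n,m}(t)\mathring a_{n,m}^{(k)}(t).
\]
Then $\sum_{t\in W_j}\bm e(t)\le\bm0$ entrywise for every $j$.
\end{assumption}

Adding the condition $\sum_j(|W_j|-1)^2\le C_WT$ gives Assumption~2 of \citet{dai2024}.\footnote{Two conventions are needed for their hypotheses to be satisfiable. The inequality is imposed only for $n\ne k$, since otherwise summing it over $n$ forces $\eps\le0$. Their requirement that $\Lambda$ contain a ball is read up to translation, since $\Lambda$ lies in the nonnegative orthant.} Let $\omega_t$ be the length of the window that contains $t$, and let $\bar\omega=\frac1T\sum_t\omega_t$. The assumption implies $\eps\le NM$, and hence
\begin{equation}\label{eq:e}
N\eps\le\beta,\qquad\norm{\bm e(t)}_2\le2\beta .
\end{equation}
The next lemma extends the windowing argument of \citet{huang2024} and \citet{dai2024} from queue lengths to arbitrary weights.

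\begin{lemma}[Weighted Windows]\label{lem:window}
Under Assumption~\ref{ass}, all $\bm z_1,\dots,\bm z_{T+1}\in\mathbb R_{\ge0}^{N\times N}$ satisfy
\[
\sum_{t=1}^T\ip{\bm z_t}{\bm e(t)}\le2\beta\sum_{t=1}^T(\omega_t-1)\norm{\bm z_{t+1}-\bm z_t}_2 .
\]
\end{lemma}

\subsection{Lyapunov Drift Analysis}

For $r\ge0$ let $\Phi_r(\bQ)=\frac12[\norm{\bQ}_2-r]_+^2$, so that $\Phi_0$ is the usual quadratic Lyapunov function. The gradient $\nabla\Phi_r(\bQ)=[1-r/\norm{\bQ}_2]_+\bQ$ equals $\bQ$ minus its projection onto the ball of radius $r$. It is therefore $1$-Lipschitz, and it vanishes at $\bm0$.

\begin{lemma}[Drift under Backpressure]\label{lem:drift}
Suppose that Assumption~\ref{ass} and Eq.~\eqref{eq:bp} hold. Let $r\ge0$ and $\bm z_t=\nabla\Phi_r(\bQ(t))$. Then
\[
\E_t[\Phi_r(\bQ(t+1))]-\Phi_r(\bQ(t))\le\beta^2-\eps\norm{\bm z_t}_1+\ip{\bm z_t}{\bm e(t)}+\ip{\bm z_t}{\bl(t)-\rl(t)} .
\]
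\end{lemma}

\subsection{Main Theorem for Network Stability}

\begin{theorem}[Backlog outside a Ball]\label{thm:stab}
Suppose that Assumption~\ref{ass} and Eq.~\eqref{eq:bp} hold. Let $r\ge0$, and suppose that $\ip{\bQ(t)}{\bl(t)-\rl(t)}\le0$ whenever $\norm{\bQ(t)}_2>r$. Then
\[
\frac1T\,\E\sum_{t=1}^T\norm{\bQ(t)}_1\,\ind{\norm{\bQ(t)}_2>2r}\le\frac{4\beta^2\bar\omega}{\eps}.
\]
\end{theorem}

\begin{remark}
For exogenous arrivals, take $\bl=\rl$ and $r=0$. Lemma~\ref{lem:gamma} below gives $\bar\omega\le1+3C_W$, so $\Qbar\le4\beta^2(1+3C_W)/\eps$. This is the bound of \citet[Theorem~3.6]{dai2024} without its path length hypothesis.
\end{remark}

\section{Utility Maximization with a Backlog Target}\label{sec:util}

\subsection{Motivation of the Algorithm}

Drift-plus-penalty chooses arrivals to minimize $y\ip{\bQ(t)}{\bl}-g_t(\bl)$ with a fixed price $y=1/V$. A small price loses little utility, but it lets the queues grow to order $V$ before they affect admissions.

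Algorithm~\ref{alg} starts from a price of order $1/V$ and takes a backlog target $q$ as input. It raises the price while the backlog exceeds $q$ and lowers it otherwise. The price grows by a constant factor for every $H=qT/\log V$ units of accumulated excess backlog. We will show that its total expected growth is polynomial in $V$. The accumulated excess is then $\O(H\log V)=\O(qT)$.

Two safeguards complete the design. When the queues or their priced values are very large, the algorithm bypasses the learner and drains the network; this keeps the learner's losses in $[0,1]$. When the queues are larger still, it freezes the price; this keeps a change of price from perturbing the weighted Lyapunov function too much.

\begin{algorithm}[t]
\caption{\Alg{}: \textbf{B}acklog-Targeted \textbf{U}tility Maximization via \textbf{M}ultiplicative \textbf{P}ricing}\label{alg}
\begin{algorithmic}[1]
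\REQUIRE Horizon $T$, backlog target $q$, parameter $V\ge3$, restart period $\tau\in[T]$.
\STATE Set $\ell=\log V$, $H=qT/\ell$, $\rho=\beta\sqrt{T/\ell}$, $\Pi=Gq/\beta^2$, $K=Gq/\beta$, and $y_1=G/(\beta^2V)$.
\STATE Let $\mathcal A$ be the learner of Lemma~\ref{lem:bco} on $\Lambda$, restarted every $\tau$ rounds.
\FOR{$t=1,\dots,T$}
\STATE Set $S_t=\norm{\bQ(t)}_1$ and $\bp_t=y_t\bQ(t)$. Choose the link allocations by Eq.~\eqref{eq:bp}.
\STATE Receive a proposal $\bm x_t\in\Lambda$ from $\mathcal A$.
\IF{$\norm{\bQ(t)}_2\le\rho$ and $y_tS_t\le\Pi$}
\STATE (\emph{Learning round}) Play $\bl(t)=\bm x_t$. Define $f_t(\bm x)=\bigl(G-g_t(\bm x)+\ip{\bp_t}{\bm x}\bigr)/K$.
\ELSE
\STATE (\emph{Draining round}) Play $\bl(t)\in\arg\min_{\bl\in\Lambda}\ip{\bQ(t)}{\bl}$. Define $f_t\equiv0$.
\ENDIF
\STATE Observe $g_t(\bl(t))$ and $\bQ(t+1)$. Report $f_t(\bm x_t)$ to $\mathcal A$.
\STATE Set $\gamma_t=\ind{\norm{\bQ(t)}_2\le2\rho}\,(S_t-q)/H$ and $y_{t+1}=(1+\gamma_t)\,y_t$.
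\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Burstiness of the Reference Policy}

The required target depends on the windows through a single quantity.

\begin{definition}[Burstiness]
For $\ell\ge1$, let
\[
\Gamma_\ell=\min_{w\ge0}\Bigl\{w+\frac\ell T\sum_{t=1}^T[\omega_t-w]_+\Bigr\}.
\]
\end{definition}

This is the conditional value-at-risk of the window length \citep{rockafellar2000}, that is, the mean of $\omega_t$ over the $1/\ell$ fraction of rounds where it is largest.

\begin{lemma}[Bounds on Burstiness]\label{lem:gamma}
We have $1\le\bar\omega\le\Gamma_\ell\le\min\{\ell\bar\omega,\max_j|W_j|\}$. If $\sum_j(|W_j|-1)^p\le CT$ for some $p\ge2$, then $\Gamma_\ell\le1+3(C\ell)^{1/(p-1)}$.
\end{lemma}

The remaining lemmas on \Alg{} assume Assumption~\ref{ass} and, with $\ell=\log V$,
\begin{equation}\label{eq:cond}
q\ge\frac{24\beta^2\Gamma_\ell}{\eps},\qquad V\ge\max\Bigl\{3,\frac R{\eps}\Bigr\},\qquad T\ge\frac{q^2\ell}{\beta^2}.
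\end{equation}

\subsection{Price-Weighted Drift Analysis}

We first check that the price moves slowly.

\begin{lemma}[Slow Variation]\label{lem:slow}
On every sample path and in every round,
\[
|\gamma_t|\le\frac13,\qquad\norm{\bp_{t+1}-\bp_t}_2\le2\beta y_t,\qquad\gamma_t\,\Phi_0(\bQ(t+1))\le\frac{3\eps}{16}S_t .
\]
\end{lemma}

In particular the price stays positive. By Lemmas~\ref{lem:window} and~\ref{lem:slow}, comparing with the reference costs at most $4\beta^2\sum_t\omega_ty_t$. The price may grow far beyond $1/V$, and the long windows may occur exactly when it is highest. The next lemma charges this cost to the price-weighted backlog
\[
A=\sum_{t=1}^Ty_tS_t,
\]
which enters the drift with a negative sign.

\begin{lemma}[Self-Bounding Property]\label{lem:self}
On every sample path,
\[
H\max_{t\le T+1}y_t\le A+Hy_1\qquad\text{and}\qquad\sum_{t=1}^T\omega_ty_t\le\frac{\Gamma_\ell}{q}\,(A+Hy_1).
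\]
\end{lemma}

After this charge, the only error term left involves the \emph{initial} price.

\begin{lemma}[Price-Weighted Drift]\label{lem:weighted}
We have
\[
\frac{\eps}{2}\,\E[A]\le\E\sum_{t=1}^T\ip{\bp_t}{\bl(t)-\rl(t)}+\min\Bigl\{\frac{4G\bar\omega T}{V},\,\frac{\eps Hy_1}{6}\Bigr\}.
\]
\end{lemma}

\subsection{Learning the Arrival Rates}

The losses $f_t$ depend on the queues, and hence on earlier actions. The learner must therefore tolerate an adaptive adversary. We use the following result.

\begin{lemma}[{\citealp{bakhtiari2026}, main theorem and the paragraph following it}]\label{lem:bco}
Let $\mathcal K\subset\mathbb R^d$ be a convex body, $n\ge1$ and $\delta\in(0,1/2)$. Suppose that each convex loss $f_t\colon\mathcal K\to[0,1]$ may depend on everything before round $t$, and that only $f_t(\bm x_t)$ is observed. There is an algorithm such that, with probability at least $1-\delta$,
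\[
\sum_{t=1}^nf_t(\bm x_t)-\inf_{\bm x\in\mathcal K}\sum_{t=1}^nf_t(\bm x)\le c\,d^{3/2}\sqrt{\log(ed)}\,\log^5(100nd/\delta)\sqrt n,
\]
where $c$ is a universal constant. It runs in polynomial time, given separation and gauge oracles and inner and outer balls for $\mathcal K$.
\end{lemma}

We apply it in the affine hull of $\Lambda$ with $\delta=1/(3\tau)$. The expected regret on a block of at most $\tau$ rounds is then at most $\kappa_\tau\sqrt\tau$, where $\kappa_\tau=c'd^{3/2}\log^{11/2}(3d\tau)$ and $c'$ is universal. Let
\[
P^\lambda=\sum_{t=1}^{T-1}\norm{\rl(t+1)-\rl(t)}_1,\qquad\nu=\frac LG+\frac1\beta .
\]

\begin{lemma}[Dynamic Regret]\label{lem:dreg}
The losses in Algorithm~\ref{alg} are convex with values in $[0,1]$, and
\[
\DReg\triangleq\E\sum_{t=1}^T\bigl(f_t(\bm x_t)-f_t(\rl(t))\bigr)\le\frac{2\kappa_\tau T}{\sqrt\tau}+\nu\tau P^\lambda .
\]
\end{lemma}

\subsection{Main Theorem for Utility Maximization}

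\begin{theorem}[Main Theorem]\label{thm:main}
Run \Alg{} with parameters $q,V,\tau$. For every reference policy that satisfies Assumption~\ref{ass} and Eq.~\eqref{eq:cond},
\[
\Qbar\le7q\qquad\text{and}\qquad
\Gap\le\frac{4G\bar\omega}{V}+\frac{Gq}{\beta}\left(\frac{2\kappa_\tau}{\sqrt\tau}+\frac{\nu\tau P^\lambda}{T}+14\sqrt{\frac{\log V}{T}}\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Each term $\ip{\bp_t}{\bl(t)-\rl(t)}$ is at most $\Pi R$. Lemmas~\ref{lem:self} and~\ref{lem:weighted} then give $\E[y_{T+1}/y_1]\le V^3$. Taking logarithms bounds the backlog in the rounds where the price is updated, and Theorem~\ref{thm:stab} covers the other rounds. For the utility, we add the learner's guarantee to Lemma~\ref{lem:weighted}. Draining rounds are charged to $A$ or to the backlog just bounded. Appendix~\ref{app:main} has the full proof.
\end{proof}

\begin{corollary}[Rates]\label{cor:main}
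Fix $N,M,R,G,L,\eps$ and one of the following window classes:
\begin{enumerate}
\item[(a)] $\sum_j(|W_j|-1)^p\le CT$ with $p\ge2$, in which case let $\Gamma=1+3(C\log(1/\Delta))^{1/(p-1)}$;
\item[(b)] $\max_j|W_j|\le W$, in which case let $\Gamma=W$.
\end{enumerate}
Here $\Delta$ is given by Eq.~\eqref{eq:Delta}, and is assumed smaller than a threshold that depends only on the fixed constants. Run \Alg{} with $V=1/\Delta$, $\tau=\lfloor\Delta^{-2}\rfloor$ and $q=24\beta^2\Gamma/\eps$. Then, for every reference policy that satisfies Assumption~\ref{ass} with windows in the class and $P^\lambda\le P$,
\[
\Qbar\le\frac{168\,\beta^2\,\Gamma}{\eps},\qquad\Gap=\O\bigl(\Delta\log^{13/2}(1/\Delta)\bigr).
\]
\end{corollary}

The setting of \citet{dai2024} is case (a) with $p=2$ and $C=C_W$.

\begin{remark}[Required Knowledge]
As in \citet{dai2024}, the tuning uses a bound on $P^\lambda$. The target $q$ also uses $\eps$ and the window class, which their algorithm does not need. This can be avoided by taking $q=\log^2(1/\Delta)$, which satisfies Eq.~\eqref{eq:cond} in every class above once $\Delta$ is small. The backlog is then at most $7\log^2(1/\Delta)$, and the gap remains $\Otil(\Delta)$.
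\end{remark}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use the same network. It has servers $\{1,2\}$, links $(1,2)$ and $(2,1)$, $\Lambda=[0,1]^{2\times2}$, $M=9/4$, and deterministic transmissions $\mu_{n,m}^{(k)}=C_{n,m}a_{n,m}^{(k)}$. We set $C_{2,1}\equiv1$, and the utilities depend only on $\lambda_1^{(2)}$. Every reference policy below has $\eps=1/4$, always gives link $(n,m)$ to commodity $m$, and admits no traffic other than $\mathring\lambda_1^{(2)}$. Schedulers may be randomized.

\subsection{Lower Bound on the Backlog}

\begin{theorem}[Backlog Lower Bound]\label{thm:lb-queue}
Let $h,I\ge1$ be integers and $T\ge2hI$. There are $I$ instances with $G=L=1$ such that the following hold.
\begin{enumerate}
\item[(i)] Each has a reference policy satisfying Assumption~\ref{ass} with $P^\lambda\le2$. At most $T/(2hI)$ of its windows have length $2h$, and the others have length $1$.
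\item[(ii)] Any scheduler with $\Gap\le e^{-3I}$ on all $I$ instances has $\Qbar\ge h/128$ on one of them.
\end{enumerate}
This holds even if the scheduler knows all capacities in advance and sees $g_t$ before acting in round $t$.
\end{theorem}

The reference admits traffic in only one of $I$ phases. The scheduler cannot tell which, so it must admit traffic in all of them.

\begin{corollary}[Optimality of the Backlog]\label{cor:lb}
Fix $p\ge2$ and $C>0$. Let $V$ be large enough, and let $T\ge(C\log V)^{1/(p-1)}\log V$. Suppose a scheduler guarantees $\Gap\le1/V$ against all references with $\eps=1/4$, $P^\lambda\le2$ and $\sum_j(|W_j|-1)^p\le CT$. Then on some such instance
\[
\Qbar=\Omega\bigl((C\log V)^{1/(p-1)}\bigr).
\]
For the class $\max_j|W_j|\le W$ with $2\le W\le T$, guaranteeing $\Gap\le e^{-3}$ forces $\Qbar=\Omega(W)$.
\end{corollary}

\begin{remark}[The Backlog Bound of Dai and Huang]\label{rem:source}
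For $p=2$ and $C=1$, the instances above satisfy the hypotheses of \citet[Theorem~4.5]{dai2024} with $C_W=1$, $C^a=C^\lambda=2$ and $\delta_a=\delta_\lambda=1/4$. With $V=T^{1/15}$, that theorem would give $\Gap=\O(T^{-1/15})$ and $\Qbar=\O(1)$ on all of them. But such a gap forces $\Qbar=\Omega(\log T)$ on one of them, so the stated backlog bound cannot hold.

The problem is in Step~3 of their proof. Their inequality for the backlog contains the term $-V\cdot\Gap/\eps$, and Step~3 substitutes an \emph{upper} bound on $\Gap$ where a lower bound is needed. The gap can be negative. The $\O(V)$ backlog bound of their Step~1 and the utility bound of their Step~2 do not depend on this substitution.
\end{remark}

\subsection{Lower Bound on the Utility Gap}

For completeness, we record that the standard testing argument applies in this model, although utility values are observed exactly.

\begin{theorem}[Utility Lower Bound]\label{thm:lb-gap}
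Let $0\le P\le T$. For every scheduler there is an instance with $G=2$ and $L=1$, and a reference policy satisfying Assumption~\ref{ass} with windows of length $1$ and $P^\lambda\le P$, such that $\Gap\ge\Delta/20$.
\end{theorem}

\section{Conclusion}

In multi-hop ANO under bandit feedback, a vanishing utility gap is achievable exactly when the path length bound on the reference arrival rates is $o(T)$. One algorithm attains both the optimal gap, up to logarithmic factors, and the optimal order of the average backlog. Our lower bounds fix the network and the slack, so the best dependence on $N$ and $\eps$ remains open. It would also be useful to adapt to an unknown path length, and to handle interfering links, where the best allocation does depend on the unknown capacities.

\appendix

\section{Proofs for Network Stability}

The horizon is finite and all random variables below are bounded, so every expectation exists.

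\subsection{Weighted Windows (Proof of Lemma~\ref{lem:window})}

Let $s$ be the first round of $W_j$. Since $\bm z_s\ge\bm0$, Assumption~\ref{ass} gives $\sum_{t\in W_j}\ip{\bm z_s}{\bm e(t)}\le0$. By Eq.~\eqref{eq:e} and the triangle inequality,
\[
\sum_{t\in W_j}\ip{\bm z_t}{\bm e(t)}\le\sum_{t\in W_j\setminus\{s\}}\ip{\bm z_t-\bm z_s}{\bm e(t)}\le2\beta(|W_j|-1)\sum_{t\in W_j}\norm{\bm z_{t+1}-\bm z_t}_2 .
\]
Summing over $j$ proves the lemma.\qed

\subsection{Drift under Backpressure (Proof of Lemma~\ref{lem:drift})}

Write $\bQ=\bQ(t)$, $\bQ'=\bQ(t+1)$ and $\bm z_t=\theta\bQ$ with $\theta\in[0,1]$. As $\nabla\Phi_r$ is $1$-Lipschitz, Eq.~\eqref{eq:incr} gives
\begin{equation}\label{eq:smooth}
\Phi_r(\bQ')-\Phi_r(\bQ)\le\theta\ip{\bQ}{\bQ'-\bQ}+\beta^2/2 .
\end{equation}
Consider one queue with $n\ne k$. Let $x$ be its length, $u$ its total inflow in Eq.~\eqref{eq:dyn}, and $v\le NM$ its offered service. Its increment is $u-v+[v-x]_+$, and $x[v-x]_+\le v^2/4$. Summing over queues and using $Q_n^{(n)}=0$,
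\[
\ip{\bQ}{\bQ'-\bQ}\le\ip{\bQ}{\bl(t)}+\sum_{(n,m)\in\mL}\ip{\bm\mu_{n,m}(t)}{\bQ_m-\bQ_n}+\beta^2/4 .
\]
By Eq.~\eqref{eq:bp} and $C_{n,m}(t)\ge0$, the conditional expectation of the sum over links is at most
\[
\sum_{(n,m)\in\mL}C_{n,m}(t)\ip{\ra_{n,m}(t)}{\bQ_m-\bQ_n}=\ip{\bQ}{\bm e(t)}-\eps\norm{\bQ}_1-\ip{\bQ}{\rl(t)} .
\]
Substituting into Eq.~\eqref{eq:smooth} proves the lemma.\qed

\subsection{Backlog outside a Ball (Proof of Theorem~\ref{thm:stab})}

Let $\bm z_t=\nabla\Phi_r(\bQ(t))$. This is a nonnegative multiple of $\bQ(t)$ that vanishes when $\norm{\bQ(t)}_2\le r$. Hence $\ip{\bm z_t}{\bl(t)-\rl(t)}\le0$ in every round. Also $\norm{\bm z_{t+1}-\bm z_t}_2\le\beta$. Summing Lemma~\ref{lem:drift} over $t$ and applying Lemma~\ref{lem:window} on each sample path,
\[
0\le\E[\Phi_r(\bQ(T+1))]\le\beta^2T+2\beta^2\sum_t(\omega_t-1)-\eps\,\E\sum_t\norm{\bm z_t}_1 .
\]
Thus $\E\sum_t\norm{\bm z_t}_1\le2\beta^2\bar\omega T/\eps$. Finally, $\norm{\bQ(t)}_1\le2\norm{\bm z_t}_1$ whenever $\norm{\bQ(t)}_2>2r$.\qed

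\section{Proofs for Utility Maximization}

\subsection{Bounds on Burstiness (Proof of Lemma~\ref{lem:gamma})}

For $\ell\ge1$ we have $w+\ell[\omega_t-w]_+\ge\omega_t$, so $\Gamma_\ell\ge\bar\omega\ge1$. The choices $w=0$ and $w=\max_j|W_j|$ give the first two upper bounds.

For the last bound, the case $C=0$ is immediate. Otherwise let $s=(C\ell)^{1/(p-1)}$ and $w=1+s$. A window of length $x+1$ contributes $(x+1)[x-s]_+$ to $\sum_t[\omega_t-w]_+$. As $x$ is a nonnegative integer, this is at most $2x^2\ind{x>s}\le2x^p/s^{p-2}$. Hence $\Gamma_\ell\le1+s+2C\ell/s^{p-2}=1+3s$.\qed

\subsection{Slow Variation (Proof of Lemma~\ref{lem:slow})}

Eqs.~\eqref{eq:e} and~\eqref{eq:cond}, together with $\Gamma_\ell\ge1$, give
\begin{equation}\label{eq:params}
\frac{\rho^2}{H}=\frac{\beta^2}{q}\le\frac{\eps}{24},\qquad24N\beta\le q\le\rho .
\end{equation}
If $\norm{\bQ(t)}_2>2\rho$, then $\gamma_t=0$ and the claims follow from Eq.~\eqref{eq:incr}. Otherwise $S_t\le2N\rho$ and $\norm{\bQ(t+1)}_2\le2\rho+\beta\le3\rho$. Since $q\le\rho$, we get $|S_t-q|\le2N\rho$, and so
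\[
3\rho|\gamma_t|\le\frac{6N\rho^2}{H}=\frac{6N\beta^2}{q}\le\beta .
\]
The first claim follows because $\beta\le\rho$; by induction, all prices are positive. The second follows from
\[
\bp_{t+1}-\bp_t=y_t\bigl(\bQ(t+1)-\bQ(t)\bigr)+y_t\gamma_t\bQ(t+1).
\]
For the third, $\gamma_t\le S_t/H$ and $0\le\Phi_0(\bQ(t+1))\le\frac92\rho^2$. The product is therefore at most $\frac92\cdot\frac{\eps}{24}S_t=\frac{3\eps}{16}S_t$.\qed

\subsection{Self-Bounding Property (Proof of Lemma~\ref{lem:self})}

In every round,
\[
H(y_{t+1}-y_t)\le y_t(S_t-q).
\]
If $\norm{\bQ(t)}_2\le2\rho$, this is an equality. Otherwise the left side is zero and $S_t>2\rho\ge q$. Summing up to any $s\in\{0,\dots,T\}$ gives
\[
Hy_{s+1}+q\sum_{t\le s}y_t\le A+Hy_1 .
\]
Thus both $H\max_{t\le T+1}y_t$ and $q\sum_{t\le T}y_t$ are at most $A+Hy_1$. Since $1/H=\ell/(qT)$, every $w\ge0$ satisfies
\[
\sum_t\omega_ty_t\le w\sum_ty_t+\Bigl(\max_ty_t\Bigr)\sum_t[\omega_t-w]_+\le\frac{A+Hy_1}{q}\Bigl(w+\frac\ell T\sum_t[\omega_t-w]_+\Bigr).
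\]
Minimizing over $w$ completes the proof.\qed

\subsection{Price-Weighted Drift (Proof of Lemma~\ref{lem:weighted})}

Write $\phi_t=\Phi_0(\bQ(t))$. Then
\[
y_{t+1}\phi_{t+1}-y_t\phi_t=y_t(\phi_{t+1}-\phi_t)+y_t\gamma_t\phi_{t+1},
\]
and the left side sums to $y_{T+1}\phi_{T+1}\ge0$. The price $y_t$ is determined before round $t$. We may therefore bound the first term on the right by Lemma~\ref{lem:drift} with $r=0$, and the second by Lemma~\ref{lem:slow}. This gives
\begin{equation}\label{eq:wd}
\frac{13\eps}{16}\,\E[A]\le\E\sum_t\bigl(\beta^2y_t+\ip{\bp_t}{\bm e(t)}\bigr)+\E\sum_t\ip{\bp_t}{\bl(t)-\rl(t)} .
\end{equation}
By Lemmas~\ref{lem:window}, \ref{lem:slow} and~\ref{lem:self}, on every sample path,
\[
\sum_t\bigl(\beta^2y_t+\ip{\bp_t}{\bm e(t)}\bigr)\le\sum_t\bigl(\beta^2+4\beta^2(\omega_t-1)\bigr)y_t\le4\beta^2\sum_t\omega_ty_t\le\frac{4\beta^2\Gamma_\ell}{q}(A+Hy_1).
\]
Eq.~\eqref{eq:cond} gives $4\beta^2\Gamma_\ell/q\le\eps/6$. As $\frac{13}{16}-\frac16\ge\frac12$, the term in $A$ can be moved to the left of Eq.~\eqref{eq:wd}. The remaining term $4\beta^2\Gamma_\ell Hy_1/q$ is at most $\eps Hy_1/6$. It also equals $4G\Gamma_\ell T/(\ell V)$, which is at most $4G\bar\omega T/V$ by Lemma~\ref{lem:gamma}.\qed

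\subsection{Dynamic Regret (Proof of Lemma~\ref{lem:dreg})}

Each $f_t$ is convex, and it is determined before $\bm x_t$ is drawn. In a learning round $\bp_t\ge\bm0$ and $\norm{\bp_t}_1\le\Pi$, so $0\le Kf_t\le2G+\Pi R$. Now $2G\le K/2$ by Eq.~\eqref{eq:params}, and $\Pi R=KR/\beta\le K/2$ because $N\ge2$. Hence $f_t$ takes values in $[0,1]$. It is Lipschitz in the $\ell_1$ norm with constant $(L+\Pi)/K\le\nu$. In a draining round these properties are trivial.

There are at most $2T/\tau$ blocks. On a block that starts in round $s$, Lemma~\ref{lem:bco}, applied conditionally on the past, bounds the expected regret against $\rl(s)$ by $\kappa_\tau\sqrt\tau$. Replacing $\rl(s)$ by $\rl(t)$ throughout the block costs at most $\nu\tau$ times the path length of $\rl$ within it. Summing over blocks proves the claim.\qed

\subsection{Main Theorem (Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main})}\label{app:main}

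Since $\rl(t)\in\Lambda$, every draining round satisfies
\begin{equation}\label{eq:drain}
\ip{\bQ(t)}{\bl(t)-\rl(t)}\le0 .
\end{equation}

\paragraph{Step 1 (Bound the Final Price).}
In a learning round, $\ip{\bp_t}{\bl(t)-\rl(t)}\le\ip{\bp_t}{\bl(t)}\le\Pi R$. Together with Eq.~\eqref{eq:drain}, Lemma~\ref{lem:weighted} gives $\E[A]\le2\Pi RT/\eps+Hy_1/3$. Note that $Hy_1=\Pi T/(\ell V)$. By Lemma~\ref{lem:self} and Eq.~\eqref{eq:cond},
\[
\E\Bigl[\frac{y_{T+1}}{y_1}\Bigr]\le1+\frac{\E[A]}{Hy_1}\le\frac43+\frac{2R\ell V}{\eps}\le\frac43+2V^2\log V\le V^3 .
\]
The last inequality uses $\log V\le V/e$ and $V\ge3$. Jensen's inequality now yields
\begin{equation}\label{eq:log}
\E\sum_{t=1}^T\log(1+\gamma_t)\le3\ell .
\end{equation}

\paragraph{Step 2 (Bound the Backlog).}
Let $U=\{t\in[T]:\norm{\bQ(t)}_2\le2\rho\}$. For $|\gamma|\le1/3$ we have $\log(1+\gamma)\ge\gamma-\gamma^2\ge\gamma-|\gamma|/3$. Hence, for $t\in U$,
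\[
\log(1+\gamma_t)\ge\frac{S_t-q}{H}-\frac{S_t+q}{3H}=\frac{2(S_t-2q)}{3H}.
\]
Outside $U$ we have $\gamma_t=0$. So Eq.~\eqref{eq:log} gives
\[
\E\sum_{t\in U}S_t\le2qT+\frac92H\ell=\frac{13}{2}qT .
\]
Every round with $\norm{\bQ(t)}_2>\rho$ is a draining round. By Eq.~\eqref{eq:drain}, Theorem~\ref{thm:stab} applies with $r=\rho$. Since $\bar\omega\le\Gamma_\ell$, it gives
\[
\E\sum_{t\notin U}S_t\le\frac{4\beta^2\bar\omega T}{\eps}\le\frac{qT}{6}.
\]
Adding the two bounds gives $\Qbar\le7q$.

\paragraph{Step 3 (Bound the Utility Gap).}
Let
\[
\psi_t=g_t(\rl(t))-g_t(\bl(t))+\ip{\bp_t}{\bl(t)-\rl(t)} .
\]
In a learning round, $\psi_t=K\bigl(f_t(\bm x_t)-f_t(\rl(t))\bigr)$. In a draining round, $f_t\equiv0$ and $\psi_t\le2G$ by Eq.~\eqref{eq:drain}; moreover $y_tS_t>\Pi$ or $S_t>\rho$. So in every round,
\[
\psi_t\le K\bigl(f_t(\bm x_t)-f_t(\rl(t))\bigr)+\frac{2G}{\Pi}\,y_tS_t+\frac{2G}{\rho}\,S_t .
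\]
Here $2G/\Pi=2\beta^2/q\le\eps/12$. Summing over $t$ and using Step~2,
\[
T\cdot\Gap+\E\sum_t\ip{\bp_t}{\bl(t)-\rl(t)}\le K\cdot\DReg+\frac{\eps}{12}\E[A]+\frac{14GqT}{\rho}.
\]
By Lemma~\ref{lem:weighted}, the expectation on the left is at least $\frac{\eps}{2}\E[A]-4G\bar\omega T/V$. Since $A\ge0$ and $Gq/\rho=K\sqrt{\ell/T}$, we obtain
\[
\Gap\le\frac{4G\bar\omega}{V}+K\Bigl(\frac{\DReg}{T}+14\sqrt{\frac\ell T}\Bigr).
\]
Lemma~\ref{lem:dreg} completes the proof of Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Lemma~\ref{lem:gamma} gives $\Gamma_\ell\le\Gamma$ and $\bar\omega\le\Gamma_1=\O(1)$. We have $q=\O(\log V)$ and $T\ge\Delta^{-2}=V^2$. So $\tau\in[T]$, and Eq.~\eqref{eq:cond} holds once $\Delta$ is small enough. Moreover $\tau^{-1/2}\le\sqrt2\,\Delta$, $\tau P/T\le\Delta$, $T^{-1/2}\le\Delta$, and $\kappa_\tau=\O(\log^{11/2}V)$. Substituting into Theorem~\ref{thm:main} proves both claims.
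\end{proof}

\section{Proofs of the Lower Bounds}

Under all references in this appendix, queue $Q_2^{(1)}$ has no inflow and has service rate $1$, while the only inflow of $Q_1^{(2)}$ is $\mathring\lambda_1^{(2)}$. Assumption~\ref{ass} thus requires only that $C_{1,2}(t)-\mathring\lambda_1^{(2)}(t)$ average at least $1/4$ on each window.

\subsection{Backlog Lower Bound (Proofs of Theorem~\ref{thm:lb-queue} and Corollary~\ref{cor:lb})}

\paragraph{Step 1 (Construct the Instances).}
Divide time into periods of $2h$ rounds. The first $h$ rounds of a period are \emph{slow}, with $C_{1,2}=1/4$. The other $h$ have $C_{1,2}=9/4$. Let $T'\ge T/2$ be the largest multiple of $2hI$ not exceeding $T$. Split $[T']$ into $I$ phases of equal length; each consists of whole periods. In instance $j\in[I]$, set
\[
g_t(\bl)=9^{i-I}\lambda_1^{(2)}\quad\text{if $t$ lies in phase $i\le j$},\qquad g_t\equiv0\quad\text{otherwise}.
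\]
The reference of instance $j$ has $\mathring\lambda_1^{(2)}=1$ in phase $j$ and $0$ elsewhere, so $P^\lambda\le2$. Its windows are the periods of phase $j$, on which the capacity averages $5/4$, and all other single rounds, in which the capacity is at least $1/4$. This proves (i).

\paragraph{Step 2 (A Small Gap Forces Admissions in Every Phase).}
Let $x_i\in[0,1]$ be the expected average of $\lambda_1^{(2)}(t)$ over phase $i$ in instance $I$. Instances $j$ and $I$ coincide through phase $j$, so $x_1,\dots,x_j$ are also the averages in instance $j$. Since $\sum_{s\ge1}9^{-s}=1/8$, the gap in instance $j$ is
\[
\frac{T'}{TI}\Bigl(9^{j-I}-\sum_{i\le j}9^{i-I}x_i\Bigr)\ge\frac{T'}{TI}\,9^{j-I}\Bigl(\frac78-x_j\Bigr).
\]
If $x_j<3/4$, this exceeds $9^{1-I}/(16I)>9^{-I}/(2I)\ge18^{-I}>e^{-3I}$. Hence $x_j\ge3/4$ for all $j$. Admissions never exceed $1$, so in instance $I$ their expected average over the slow rounds of $[T']$ is at least $1/2$.

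\paragraph{Step 3 (Admissions Force Backlog).}
In a slow round, Eq.~\eqref{eq:dyn} gives $Q_1^{(2)}(t+1)\ge Q_1^{(2)}(t)+\lambda_1^{(2)}(t)-1/4$. Fix a period, let $z$ be the average admission over its slow rounds, and let $u=h[z-1/4]_+\le h$. For $s=0,\dots,h$, the queue at the start of round $h+1-s$ of the period is nonnegative and at least $h(z-1/4)-s$. It is therefore at least $[u-s]_+$. The average backlog over the period is thus at least
\[
\frac1{2h}\sum_{s=0}^h[u-s]_+\ge\frac{u^2}{4h}=\frac h4\Bigl[z-\frac14\Bigr]_+^2 .
\]
The right side is convex and nondecreasing in $z$. By Step~2, the mean of $z$ over the periods in $[T']$ and the scheduler's randomness is at least $1/2$. Jensen's inequality gives $\Qbar\ge\frac{T'}{T}\cdot\frac h{64}\ge\frac h{128}$ in instance $I$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
Take $I=\lfloor\frac13\log V\rfloor$ and $h=\lfloor\frac12(CI)^{1/(p-1)}\rfloor$. Both are at least $1$ for large $V$, and $2hI\le T$. Then $1/V\le e^{-3I}$, and each reference of Theorem~\ref{thm:lb-queue} has
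\[
\sum_j(|W_j|-1)^p\le\frac{T(2h)^{p-1}}{I}\le CT .
\]
For bounded windows, take $I=1$ and $h=\lfloor W/2\rfloor$.
\end{proof}

\subsection{Utility Lower Bound (Proof of Theorem~\ref{thm:lb-gap})}

Let $C_{1,2}\equiv9/4$, $\tau=\lceil\Delta^{-2}\rceil\le\min\{T,2\Delta^{-2}\}$, and $\delta=1/(7\sqrt\tau)$. Split $[T]$ into blocks of $\tau$ rounds, the last possibly shorter. Draw an independent uniform sign $\sigma_b$ for each block $b$. Draw independent variables $\xi_t$ with density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. For $t$ in block $b$, set
\[
g_t(\bl)=\xi_t-\bigl|\lambda_1^{(2)}-\tfrac12-\sigma_b\delta\bigr|,\qquad\mathring\lambda_1^{(2)}(t)=\tfrac12+\sigma_b\delta .
\]
This reference satisfies Assumption~\ref{ass} with windows of length $1$. If $\Delta=T^{-1/2}$, there is one block and $P^\lambda=0$. Otherwise $P^\lambda\le2\delta T/\tau\le T\Delta^3=P$.

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Two translates of $\varphi$ at distance at most $2\delta$ therefore have Hellinger affinity at least $1-\pi^2\delta^2/2\ge1-5\delta^2$. Changing $\sigma_b$ shifts each utility value in block $b$ by at most $2\delta$, and the other observations are determined by the scheduler's actions. By successive conditioning, the two laws of the history up to any round of the block have affinity at least $(1-5\delta^2)^\tau\ge1-5/49$. Their total variation distance is thus at most $\sqrt{1-(1-5/49)^2}<1/2$.

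Every $x$ satisfies $|x-\frac12-\delta|+|x-\frac12+\delta|\ge2\delta$. Averaging over the sign, the expected utility loss in each round is therefore at least $\frac12\cdot2\delta\cdot\frac12=\delta/2\ge\Delta/20$. Some realization of $(\sigma_b)$ and $(\xi_t)$ attains at least the average gap, and it is the required instance.\qed

\end{document}
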